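\documentclass[10pt,runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{fact}{Fact}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ham}{\mathrm{ham}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\proc}[1]{\par\bigskip\noindent
  \fbox{\parbox{0.97\textwidth}{#1}}\par\bigskip}

\begin{document}
\title{Optimal approximation of $\ell$-center clustering with outliers
in nearly quadratic time, and faster in high dimensional spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
We consider $\ell$-center clustering and minimum-diameter
$\ell$-clustering of $n$ points with $z$ outliers, where neither $\ell$
nor $z$ may be exceeded. First, we give a randomized $2$-approximation
algorithm for both problems that runs in $\tO(n^2)$ time in every metric
space. The ratio is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$,
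and the time is optimal up to logarithmic factors. The earlier
polynomial-time $2$-approximation algorithms solve linear programs.
Next, we go below quadratic time in $d$-dimensional Euclidean and
Hamming spaces. For every fixed $\epsilon\in(0,1/2)$ and all $\ell$ and
$z$, we obtain a $(2+\epsilon)$-approximation for both problems in time
$\tO(nd+n^{2-\Omega(\epsilon^{1/3}/\log(1/\epsilon))})$. Our centers
are input points, while the guarantees hold against optimal solutions
with arbitrary centers.
\end{abstract}

\begin{keywords}
clustering, outliers, Euclidean space, Hamming space,
approximation algorithm, randomized algorithm, time complexity
\end{keywords}

\section{Introduction}
In $\ell$-center clustering, $n$ given points are to be covered by
$\ell$ balls of the smallest common radius. In minimum-diameter
$\ell$-clustering, they are to be split into $\ell$ groups so that the
largest diameter is smallest. Gonzalez gave a $2$-approximation for both
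problems that evaluates $O(n\ell)$ distances, and any smaller constant
ratio is NP-hard to achieve \cite{Gon85}. In high dimensional Euclidean
spaces, the ratio $2+\epsilon$ is attainable in subquadratic time by
means of approximate nets \cite{AEKP17,ARWW19,EHS20}.

A few stray points can determine either objective. Charikar {\em et al.}
therefore allowed $z$ points, the {\em outliers}, to be left out, and
gave a greedy $3$-approximation for $\ell$-center clustering in this
setting \cite{Char01}. The optimal ratio $2$ was reached fifteen years
later by rounding a linear program \cite{CGK16,HPST17}. It was extended
to optimal solutions with arbitrary centers by the ellipsoid method
\cite{CNS22}. The fast greedy methods with ratio close to $2$ discard
more than $z$ points, and they either open more than $\ell$ centers or
need a number of trials exponential in $\ell$ \cite{DYW19,FNRS26}.
See \cite{BDG26} for a recent account of this gap between quality and
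speed.

Kowaluk, Lingas and Persson \cite{KLP25} studied fast algorithms for
these problems in high dimensional Euclidean and Hamming spaces. Without
outliers, they obtained the ratio $2+\epsilon$ in $\tO(n(d+\ell))$ time
for fixed $\epsilon$. With outliers, their algorithm takes
$\tO(nd+n^2\ell)$ time. They prove the ratio $3+\epsilon$ against
solutions whose centers are input points, and $6+\epsilon$ against
arbitrary ones. This raises the question whether a fast algorithm has
to pay for outliers with a worse ratio.

\subsection{Our contributions}
We show that it does not. Our algorithms work for all $\ell$ and $z$,
use at most $\ell$ centers, discard at most $z$ points, and handle the
radius and the diameter simultaneously.

First, we obtain the ratio $2$ in $\tO(n^2)$ time in an arbitrary metric
space (Theorem~\ref{theo: metric}). The algorithm is combinatorial. Any
constant ratio requires $\Omega(n^2)$ distance evaluations, so the best
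ratio and the best worst-case time, up to logarithmic factors, are
achieved together.

Next, we obtain the ratio $2+\epsilon$ in time
$\tO(nd+n^{2-\Omega(\epsilon^{1/3}/\log(1/\epsilon))})$ in Euclidean and
Hamming spaces (Theorem~\ref{theo: high}). The exponent has the same
form as that of Alman, Chan and Williams for approximate nearest
neighbors \cite{ACW16}. We are not aware of an earlier algorithm that
respects both budgets and achieves a ratio below $3$ even in nearly
quadratic time. Table~\ref{table: one} compares the results.

\subsection{Techniques}
Join two points when their distance is at most a guessed diameter. In
the resulting graph, repeatedly choose a vertex and remove it together
with its remaining neighbors. Finally, keep the $\ell$ largest of these
stars. This is the rounding scheme of \cite{CGK16,HPST17}, where a linear
program supplies the order of the choices. We choose at random, as in
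the Pivot algorithm for correlation clustering \cite{ACN08}. A simple
symmetry argument, for which we claim no novelty, shows that at most $z$
points are left out in expectation. On its own, this gives a success
probability of only $1/(z+1)$, and hence cubic time.

Our main idea avoids completing most of the runs. In a graph with about
$np$ edges, a prefix of a run that costs $\tO(n)$ time reveals all its
stars of size above $p$. If there are more than $\ell$ of them, the
prefix decides the outcome. For the other runs, there are two cases.
If they often fail with a large star centered at an outlier, then they
are often far below the expectation. Successful runs must then be about
$p$ times more frequent, which pays for completing them. Otherwise, a
typical such run either succeeds or has no large star centered at an
outlier. In the latter event, its large stars can be fixed for good,
and this halves the size of the graph.

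Subquadratic time needs two more ideas. We choose vertices of large
degree more often, in a way that preserves the symmetry but limits the
fluctuations, so that $o(n)$ runs suffice in a graph that is not too
dense. We also carry out the first reduction of the graph without
building it, using sampling and the polynomial method of
\cite{ACW16,Val12}.

\subsection{Paper organization}
Section 2 fixes the notation and quotes two facts. Section 3 analyzes
random partitions into stars. Section 4 treats graphs and general metric
spaces. Section 5 prepares the geometric tools, and Section 6 gives the
subquadratic algorithm. Section 7 discusses limitations and open
problems.

\begin{table}[t]
\centering
\begin{tabular}{||c|c|c|c|c||}\hline\hline
objective & metric & approx. & time complexity & reference\\ \hline\hline
radius & arbitrary & $3$ & $\tO(n^2)$ & \cite{Char01}\\ \hline
radius & arbitrary & $2^{\dagger}$ & linear programming &
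 \cite{CGK16,HPST17}\\ \hline
radius & arbitrary & $2$ & ellipsoid method & \cite{CNS22}\\ \hline
radius, diam. & arbitrary & $2$ & $\tO(n^2)$ &
 Thm.~\ref{theo: metric}\\ \hline\hline
radius & Euclid., Ham. & $(3+\epsilon)^{\dagger}$ & $\tO(nd+n^2\ell)$ &
 \cite{KLP25}\\ \hline
radius, diam. & Euclid., Ham. & $2+\epsilon$ &
 $\tO(nd+n^{2-\eta/5})$ & Thm.~\ref{theo: high}\\ \hline\hline
\end{tabular}
\vskip 0.3cm
\caption{Clustering with at most $\ell$ clusters and $z$ outliers. Here
$\epsilon$ is fixed and $\eta=\Theta(\epsilon^{1/3}/\log(1/\epsilon))$.
A dagger marks a guarantee against solutions whose centers are input
points. The first row assumes that the ball sizes are maintained by
counters.}
\label{table: one}
\end{table}

\section{Preliminaries}
The input consists of points $x_1,\dots,x_n$ of a metric space and
integers $\ell\ge1$ and $0\le z<n$. Let $r^*$ be the infimum of the
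radii for which $\ell$ balls, centered anywhere in the space, cover
$n-z$ input points. Let $D^*$ be the least $D$ such that $n-z$ input
points can be split into at most $\ell$ sets of diameter at most $D$.
These are the optima of our two problems, and $D^*\le 2r^*$.

A {\em $D$-cover} consists of at most $\ell$ disjoint clusters that
contain at least $n-z$ input points in total, each cluster lying within
distance $D$ of a specified input point. A $cD^*$-cover has radius at
most $2cr^*$ and diameter at most $2cD^*$. It is therefore a
$2c$-approximation for both problems.

All our graphs are undirected and have their vertices in
$[n]=\{1,\dots,n\}$. For a graph $G$ on a set $V$, let $N[v]$ consist of
$v$ and its neighbors, let $N[J]=\bigcup_{v\in J}N[v]$, and let
$\vol(G)=\sum_{v\in V}|N[v]|$. The subgraph induced by $W$ is $G[W]$.
A {\em star} with center $v$ is a subset of $N[v]$.

The number $z$ is fixed throughout. We call $(G,\ell)$ {\em feasible} if
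there is $Z\subseteq V$ with $|Z|\le z$ such that $V\setminus Z$ can be
partitioned into at most $\ell$ cliques. A {\em solution} for $(G,\ell)$
is a family of at most $\ell$ disjoint stars that miss at most $z$
vertices. Suppose that $G$ joins the points at distance at most $D$.
Then a solution is a $D$-cover, and $(G,\ell)$ is feasible whenever
$D\ge D^*$.

We write $y_+=\max\{y,0\}$, and $\E[Y;A]$ for the expectation of $Y$
times the indicator of an event $A$. We put $\Lambda=40\ln n$. The
notation $\tO$ hides powers of $\log n$, and {\em w.h.p.} means with
probability $1-\tO(n^{-2})$. The accuracy $\epsilon\in(0,1/2)$ is a
constant, and $n$ is assumed to be large enough in terms of $\epsilon$.
Operations on reals, including sampling and evaluating cosines, have
unit cost.

The next two facts are needed only in Section 5.

\begin{fact}\label{fact: acw}(Alman, Chan and Williams
\cite[Theorem 1.3]{ACW16})
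Given $k,s,t,\gamma$, one can construct a random polynomial
$Q:\{0,1\}^k\to\mathbb{R}$ of degree $O(\gamma^{-1/3}\log s)$ such that,
for each $y\in\{0,1\}^k$, the following holds with probability at least
$1-1/s$: $|Q(y)|\le1$ if $\sum_j y_j\le t$; $Q(y)>1$ if
$t<\sum_j y_j<t+\gamma k$; and $Q(y)\ge s$ if
$\sum_j y_j\ge t+\gamma k$.
\end{fact}

The construction is explicit. As in \cite{ACW16}, $Q$ is expanded in
time polynomial in the number of multilinear monomials in $k$ variables
up to the stated degree.

\begin{fact}\label{fact: cop}(Coppersmith \cite{Cop82}, see
\cite[Lemma 2.1]{ACW16})
An $m\times m^{0.172}$ matrix and an $m^{0.172}\times m$ matrix can be
multiplied with $O(m^2\log^2m)$ arithmetic operations.
\end{fact}

\section{Random partitions into stars}
Let $G\subseteq G'$ be graphs on the same nonempty set $V$, and let
$N'$ denote neighborhoods in $G'$. Our basic procedure has integer
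parameters $\Delta$ and $t_1$. We use it in two settings.
\begin{itemize}
\item In the {\em explicit setting}, $G'=G$,
$\Delta=\lceil\sqrt{\vol(G)}\rceil$ and $t_1=\lceil\Lambda n\rceil$.
\item In the {\em implicit setting}, needed only in Section 6,
$\Delta=n$ and $t_1=\lceil\Lambda\sqrt n\rceil$.
\end{itemize}
A {\em hub} is a vertex $v$ with $|N'[v]|>\Delta$. Let $h_1,\dots,h_H$
be the hubs. In both settings $H\le\Delta\le n$, and every clique of $G$
has at most $\Delta$ vertices.

\proc{{\bf procedure} $RUN(G,G',\Delta,t_1)$\par
{\em Input}: Graphs and parameters as in one of the two settings.\par
{\em Output}: A partition of $V$ into stars of $G'$.\par\smallskip
Set $U$ to $V$ and repeat the following {\em step} until $U$ is empty.
Here $\Gamma(v)$ means $N'[v]\cap U$ in the first $t_1$ steps, and
$N[v]\cap U$ afterwards.
\begin{enumerate}
\item Toss a fair coin.
\begin{enumerate}
\item On heads, draw $v\in[n]$ uniformly, and select $v$ if $v\in U$.
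\item On tails, draw $i\in[\Delta]$ and $u\in[n]$ uniformly. If
$i\le H$, $h_i\in U$ and $u\in\Gamma(h_i)$, then compute
$|\Gamma(h_i)|$ and select $h_i$ with probability
$(1-\Delta/|\Gamma(h_i)|)_+$.
\end{enumerate}
\item If a vertex $v$ was selected, call it a {\em pivot}, output the
star $K(v)=\Gamma(v)$, and remove $K(v)$ from $U$.
\end{enumerate}}

Adding the two cases, we see that a step selects $v\in U$ with
probability
\begin{equation}\label{eq: rate}
\frac{w(v)}{2n},\qquad\text{where }w(v)=\max\{1,|\Gamma(v)|/\Delta\}.
\end{equation}
The pivots are pairwise nonadjacent in $G$. Let $s_1\ge s_2\ge\cdots$ be
the sizes of the stars, followed by zeros, and let $q=s_{\ell+1}$. A run
is {\em successful} if $\sum_{i>\ell}s_i\le z$. In this case, its $\ell$
largest stars form a solution for $(G',\ell)$.

In the rest of this section, $(G,\ell)$ is feasible. We fix a set $Z$
and cliques that witness this. They are used only in the analysis. Let
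$S$ be the set of pivots that belong to $Z$, and put
\[\sigma=\Lambda\sqrt{n\Delta}.\]

\begin{lemma}\label{lem: balance}
There is a function $Y$ of the run, with $|Y|\le n+1$, such that:
\begin{enumerate}
\item[(a)] $\E[Y]=1$;
\item[(b)] $\Pr[Y>\sigma]\le n^{-5}$;
\item[(c)] an unsuccessful run has
$Y\le-\sum_{v\in S}(\min\{|K(v)|,\Delta\}-q)_+\le0$;
\item[(d)] in the implicit setting, $s_1+\dots+s_\ell\ge|V|-z+Y-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\chi$ be the indicator function of $Z$. If step $t$ selects $v$,
use the values of $w$ at the beginning of this step to define
$a(v,u)=\min\{1,w(u)/w(v)\}$ and
\[
c(v)=\sum_{u\in K(v)}a(v,u),\qquad
\xi_t=\sum_{u\in K(v)}a(v,u)\,(\chi(u)-\chi(v)).
\]
If it selects no vertex, put $\xi_t=0$. Let $Y=1+\sum_t\xi_t$. Since
$|\xi_t|\le c(v)\le|K(v)|$, we have $\sum_t|\xi_t|\le n$.

If $|K(v)|\le\Delta$, then $w(v)=1$ and $c(v)=|K(v)|$. Otherwise
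$a(v,u)\ge\Delta/|K(v)|$, with equality when $u$ is not a hub, so
$\Delta\le c(v)\le\Delta+H$. In either case,
$\min\{|K(v)|,\Delta\}\le c(v)\le2\Delta$. As the stars are disjoint,
it follows that
\begin{equation}\label{eq: Y}
Y\le1+|Z|-\sum_{v\in S}c(v)\le1+z-\sum_{v\in S}\min\{|K(v)|,\Delta\}.
\end{equation}

(a) By (\ref{eq: rate}), the expectation of $\xi_t$ given the earlier
steps is
\[
\frac1{2n}\sum_{v\in U}\sum_{u\in\Gamma(v)}
\min\{w(u),w(v)\}\,(\chi(u)-\chi(v)).
\]
It is zero, since the terms for $(v,u)$ and $(u,v)$ cancel. The partial
sums of the $\xi_t$ are bounded, so $\E[Y]=1$.

(b) Let $\theta=1/(4\sqrt{n\Delta})$. Then $|\theta\xi_t|\le1/2$ and
$\theta^2\sum_t\xi_t^2\le2\theta^2\Delta n=1/8$. The partial products of
$\prod_t(1+\theta\xi_t)$ form a nonnegative martingale of mean $1$.
Hence the product exceeds $n^5$ with probability at most $n^{-5}$. If it
does not, the inequality $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$ gives
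$\theta(Y-1)\le5\ln n+1/8$, and so $Y\le\sigma$.

(c) Each of the $\ell$ cliques contains at most one pivot. Thus at most
$\ell$ pivots lie outside $S$, and every run satisfies
\begin{equation}\label{eq: rest}
\sum_{i>\ell}s_i=\sum_i\min\{s_i,q\}-\ell q
\le\sum_{v\in S}\min\{|K(v)|,q\}.
\end{equation}
Suppose that the run is unsuccessful. Then $q<\Delta$, since otherwise
the $\ell$ largest stars would cover at least $\ell\Delta\ge|V|-z$
vertices. Also, the left side of (\ref{eq: rest}) is at least $z+1$.
Substituting this in (\ref{eq: Y}) gives
\[
Y\le\sum_{v\in S}\bigl(\min\{|K(v)|,q\}-\min\{|K(v)|,\Delta\}\bigr),
\]
which is the claimed bound because $q<\Delta$.

(d) For $\Delta=n$, (\ref{eq: Y}) and (\ref{eq: rest}) give
$Y\le1+z-\sum_{i>\ell}s_i$.
\qed
\end{proof}

By (b) and (c), every event $A$ satisfies
\begin{equation}\label{eq: markov}
\E[Y_+;A]\le\sigma\Pr[A\text{ and the run is successful}]+2n^{-4}.
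\end{equation}

Now fix a real threshold $p$ such that $1\le p\le\Delta/2$ and
$t_0=\lceil\Lambda n/p\rceil$ is at most $t_1$. The {\em prefix} of a run
consists of its first $t_0$ steps. Let $J$ be the set of pivots $v$ with
$|K(v)|>2p$, and let $W=V\setminus N'[J]$. A run is {\em regular} if, for
every $t\le t_1$, each $v\in U$ has $|N'[v]\cap U|\le\Lambda n/t$ after
step $t$. The first assertion below is the well-known decay of degrees
under random greedy choices; see, e.g., \cite{BFS12}.

\begin{lemma}\label{lem: regular}
A run is regular with probability at least $1-n^{-17}$. In a regular
run, every star formed after the prefix has at most $p$ vertices, and
$\vol(G'[W])\le\Lambda^2np$.
\end{lemma}
\begin{proof}
Fix $v$ and $t\le t_1$. As long as $v\in U$ and
$|N'[v]\cap U|>\Lambda n/t$, each of the first $t$ steps removes $v$
with probability at least $\Lambda/(2t)$, by (\ref{eq: rate}). Since $U$
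only shrinks, $v$ violates the condition after step $t$ with probability
at most $e^{-\Lambda/2}=n^{-20}$. A union bound proves the first
assertion. The second is the condition for $t=t_0$.

The volume of $G'[W]$ counts the ordered pairs $(u,v)$ in $W$ with
$u\in N'[v]$. At most $np$ of them have both members in $U$ after the
prefix. Charge each other pair to a member that is removed first. A step
$t\le t_0$ removes at most $2p$ vertices of $W$, as larger stars are
disjoint from $W$. Just before this step, each of these vertices $v$ has
$|N'[v]\cap U|\le2\Lambda n/t$, by regularity for $t\ge2$ and trivially
for $t=1$. Therefore
\[
\vol(G'[W])\le np+2\sum_{t\le t_0}2p\,\frac{2\Lambda n}{t}
\le np\,(1+16\Lambda\ln n)\le\Lambda^2np.
\]
\qed
\end{proof}

Call a run {\em clean} if $J\cap Z=\emptyset$.

\begin{lemma}\label{lem: clean}
If a run is clean, then $(G[W],\ell-|J|)$ is feasible. For any run with
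$|J|\le\ell$, a solution for $(G[W],\ell-|J|)$ extends to a solution for
$(G',\ell)$ by assigning each vertex of $N'[J]$ to a center in $J$.
\end{lemma}
\begin{proof}
In a clean run, the vertices of $J$ lie in $|J|$ different cliques, and
these cliques are contained in $N'[J]$. The other cliques cover
$W\setminus Z$. The extension adds $|J|$ stars and misses no additional
vertex.
\qed
\end{proof}

The next lemma is the core of both algorithms. Put
\[
L=\lceil4\Lambda\sigma\rceil,\qquad R=\lceil\Lambda^2\sigma/p\rceil .
\]

\begin{lemma}\label{lem: main}
Suppose that a fixed, possibly randomized, rule labels a run {\em high}
or {\em low}, and that every low run has $q\le3p/2$. Then at least one
of the following holds.
\begin{enumerate}
\item[(i)] $\E[Y_+;\text{high}]\ge1/2$.
\item[(ii)] With probability at least $1-3/\Lambda$, a sequence of $L$
independent labeled runs contains a low run, and either its first low
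run is clean or one of its first $R$ low runs is successful.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\beta$ be the probability that a run is low, $b$ the probability
that it is low and successful, and $\delta$ the probability that it is
low, unsuccessful and not clean. In the last event, some $v\in S$ has
$\min\{|K(v)|,\Delta\}\ge2p$, so $Y\le-p/2$ by
Lemma~\ref{lem: balance}(c). Since $\E[Y]=1$, we obtain
$\E[Y_+]\ge1+p\delta/2$.

Assume that (i) fails. Then $\E[Y_+;\text{low}]\ge1/2+p\delta/2$, and
(\ref{eq: markov}) yields
\begin{equation}\label{eq: main}
\sigma b\ge1/4+p\delta/2 .
\end{equation}
Extend the sequence of runs to an infinite one. As $b\ge1/(4\sigma)$,
the first successful low run is among the first $L$ runs with
probability at least $1-e^{-\Lambda}$. The low runs of the infinite
sequence are independent, and each is distributed as a run conditioned
on being low.

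If $b/\beta\ge p/(\Lambda\sigma)$, then the first successful low run is
also among the first $R$ low runs, except with probability
$e^{-\Lambda}$. Otherwise, (\ref{eq: main}) gives
\[
\frac{\delta}{\beta}\le\frac{2\sigma}{p}\cdot\frac b\beta
<\frac2\Lambda .
\]
Then the first low run is successful or clean, except with probability
$2/\Lambda$. In both cases (ii) follows.
\qed
\end{proof}

\section{Fast $2$-approximation for $\ell$-center clustering with
outliers}
In this section $G$ is given by sorted adjacency lists, and all runs are
made in the explicit setting. Whenever a procedure refers to the first
$R$ or the $\ell$ largest objects and fewer exist, it takes all of them.

\proc{{\bf procedure} $STARS(G,\ell)$\par
{\em Input}: A graph $G$ on $V\subseteq[n]$ and an integer
$\ell\ge0$.\par
{\em Output}: A solution for $(G,\ell)$, or FAIL.
\begin{enumerate}
\item If $|V|\le z$, return the empty family. Otherwise, set
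$M=\vol(G)$ and $p=M/(2\Lambda^2n)$, and define $\Delta,\sigma,t_0,L,R$
as in Section 3.
\item If $p<1$, make $L$ complete runs. Return the solution of a
successful one, or FAIL if there is none.
\item Perform the prefixes of $L$ independent runs. If the $\ell$
largest stars of some prefix form a solution, return it.
\item Label a run low if its prefix has at most $\ell$ stars of size
greater than $p$, and high otherwise. Complete the first $R$ low runs.
If one is successful, return its solution.
\item Take the sets $J$ and $W$ of the first low run. If there is no
such run, or $|J|>\ell$, or $\vol(G[W])>M/2$, return FAIL.
\item Call $STARS(G[W],\ell-|J|)$. If it returns a solution, extend it
as in Lemma~\ref{lem: clean} and return the result. Otherwise, return
FAIL.
\end{enumerate}}

\begin{lemma}\label{lem: starscorrect}
If $(G,\ell)$ is feasible, then $STARS(G,\ell)$ returns a solution with
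probability at least $3/4$.
\end{lemma}
\begin{proof}
We show that a call on a feasible instance, except with probability
$4/\Lambda$, either finds a solution or recurses on a feasible instance.
The volume is halved in each call, so there are at most $\log_2n$ calls.
As $4\log_2n/\Lambda<1/4$, the lemma will follow.

By (\ref{eq: markov}) and $\E[Y_+]\ge1$, a run is successful with
probability at least $1/(4\sigma)$. Hence Step 2 fails with probability
at most $e^{-\Lambda}$.

Let $p\ge1$. Then $t_0\le t_1$, and $M\le n^2$ implies $p\le\Delta/2$.
For the analysis, relabel every irregular run as high. Except with
probability $Ln^{-17}$, all $L$ runs are regular and no label changes.
Every low run now has $q\le p$ by Lemma~\ref{lem: regular}, so
Lemma~\ref{lem: main} applies.

Suppose that (i) holds. Irregular runs contribute at most $2n^{-16}$ to
$\E[Y_+]$. By (\ref{eq: markov}), a run is therefore regular, high and
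successful with probability at least $1/(4\sigma)$. The prefix of such a
run has more than $\ell$ stars of size greater than $p$, and all later
stars have size at most $p$. Thus its $\ell$ largest stars are in the
prefix. Step 3 finds a solution with probability at least
$1-e^{-\Lambda}$.

Suppose that (ii) holds. Except with probability $3/\Lambda+Ln^{-17}$,
either a solution is found by the end of Step 4, or the first low run is
regular and clean. In the latter case,
$\vol(G[W])\le\Lambda^2np=M/2$ by Lemma~\ref{lem: regular}, and the new
instance is feasible by Lemma~\ref{lem: clean}.
\qed
\end{proof}

\begin{lemma}\label{lem: starstime}
The expected running time of $STARS(G,\ell)$ is
$\tO(n^{3/2}\vol(G)^{1/4})$ for every nonempty $G$.
\end{lemma}
\begin{proof}
Initializing a run takes $O(n)$ time. Each of its steps takes
$O(\log n)$ time, apart from scanning a list $N[v]$. Such a scan occurs
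when $v$ is selected on heads, or when $|\Gamma(v)|$ is computed on
tails. In $t$ steps, the expected number of scans of $N[v]$ of the first
kind is at most $\min\{1,t/n\}$. While $v\in U$, a step causes a scan of
the second kind with probability at most $|\Gamma(v)|/(2n\Delta)$, and
it removes $v$ with probability at least $|\Gamma(v)|/(2n)$. Since $v$ is
removed only once, the expected number of these scans is at most
$1/\Delta$.

Consequently, for $p\ge1$ a prefix takes expected time
\[
\tO(n+t_0+Mt_0/n+M/\Delta)=\tO(n).
\]
From any state, a run ends after $O(n\log n)$ further steps in
expectation, by the coupon collector bound. Completing it thus takes
expected time $\tO(n+M)$.

Steps 2 and 3 therefore cost $\tO(Ln)=\tO(\sigma n)$. Step 4 costs
$\tO(RM)=\tO(\sigma n)$, because $R=\tO(\sigma/p)$ and $M=\tO(np)$. This
also covers the $O(M)$ time for forming $G[W]$ and extending a solution.
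Finally, $\sigma n=\tO(n^{3/2}M^{1/4})$, and there are $O(\log n)$
calls.
\qed
\end{proof}

If we stop $STARS$ at four times this bound, it still succeeds with
probability at least $1/2$. Repeating it $O(\log n)$ times gives the
following theorem.

\begin{theorem}\label{theo: graph}
Suppose that $\ell$ cliques cover all but at most $z$ vertices of a
nonempty graph $G$ with vertices in $[n]$. Then $\ell$ stars that cover
all but at most $z$ vertices can be found w.h.p. in time
$\tO(n^{3/2}\vol(G)^{1/4})$.
\end{theorem}

\begin{theorem}\label{theo: metric}
For $n$ points of any metric space and any $\ell$ and $z$, a $D^*$-cover
can be computed from the pairwise distances w.h.p. in $\tO(n^2)$ time.
It is a $2$-approximation for both $\ell$-center clustering and
minimum-diameter $\ell$-clustering with $z$ outliers.
\end{theorem}
\begin{proof}
The value $D^*$ is zero or a pairwise distance. Sort these candidates
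and perform a binary search. To test $D$, build the graph joining the
points at distance at most $D$, and run the algorithm of
Theorem~\ref{theo: graph} for its allotted $\tO(n^2)$ time. Move to
smaller values if it returns a solution, and to larger values otherwise.
W.h.p., all the tests made with $D\ge D^*$ succeed. The search then ends
with a $D$-cover for some $D\le D^*$.
\qed
\end{proof}

A standard example shows that quadratic time is necessary. Let $\ell=1$
and $z=n-2$, and let all distances be $1$, except for one random pair at
distance $1/n$. Any constant-factor approximation has to locate a point
of this pair. To do so with constant probability takes $\Omega(n^2)$
distance evaluations.

\section{Dimension reduction and listing close pairs}
This section adapts known tools. The first lemma maps Euclidean points
to short binary strings so that one distance scale is preserved. The map
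is a variant of the binary codes of \cite{RL09}, which are built on the
random features of \cite{RR07}. We denote Hamming distance by $\ham$ and
put $\gamma=\epsilon/30$.

\begin{lemma}\label{lem: embed}
Given $x_1,\dots,x_n\in\mathbb{R}^d$ and $D>0$, one can compute in
$\tO(nd)$ time a number $\tau$ and strings $f_1,\dots,f_n\in\{0,1\}^k$,
where $k=\Theta(\epsilon^{-2}\log n)$, such that w.h.p. for all $i,j$:
\begin{align*}
\|x_i-x_j\|_2\le D&\ \Longrightarrow\ \ham(f_i,f_j)\le\tau,\\
\|x_i-x_j\|_2>(1+\epsilon)D&\ \Longrightarrow\
\ham(f_i,f_j)>\tau+\gamma k .
\end{align*}
\end{lemma}
\begin{proof}
For each of the $k$ positions, draw a standard Gaussian vector $g$ and a
uniform $\varphi\in[0,2\pi]$. Independently for each $i$, set this bit
of $f_i$ to $1$ with probability
$(1+\cos(\langle g,x_i\rangle/D+\varphi))/2$. Let $i\ne j$ and
$y=\|x_i-x_j\|_2/D$. Averaging over $\varphi$ and then over $g$ shows
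that the two bits differ with probability
\[
F(y)=\tfrac12-\tfrac14\E[\cos(\langle g,x_i-x_j\rangle/D)]
=\tfrac12-\tfrac14e^{-y^2/2}.
\]
The function $F$ is increasing, and $F'\ge1/10$ on $[1,3/2]$. Hence
$F(1+\epsilon)\ge F(1)+3\gamma$. By Hoeffding's inequality, w.h.p. every
Hamming distance differs from its mean by less than $\gamma k$. Take
$\tau=(F(1)+\gamma)k$.
\qed
\end{proof}

From now on, $G$ and $G'$ are the graphs on $V=[n]$ that join $i$ and
$j$ when $\ham(f_i,f_j)$ is at most $\tau$ and at most $\tau+\gamma k$,
respectively. Adjacency in either graph can be tested in $\tO(1)$ time.
The next lemma is a listing version of the nearest neighbor algorithm
of \cite{ACW16}.

\begin{lemma}\label{lem: list}
There is $\eta=\Theta(\epsilon^{1/3}/\log(1/\epsilon))$, with
$\eta\le1/10$, such that for every $U\subseteq[n]$ and every integer
$1\le s\le n^\eta$, the adjacency lists of $G[U]$ can be computed w.h.p.
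in time $\tO(n^2/s+s\cdot\vol(G'[U]))$.
\end{lemma}
\begin{proof}
Split $U$ into at most $\lceil n/s\rceil$ groups of size at most $s$.
Take $Q$ from Fact~\ref{fact: acw} with parameters $k$, $3s$,
$k-\tau-\gamma k$ and $\gamma$. Let $y(u,v)\in\{0,1\}^k$ mark the
positions where $f_u$ and $f_v$ agree. For $u\in U$ and a group $A$, put
\[T(u,A)=\sum_{v\in A}Q(y(u,v)).\]
With probability at least $2/3$, all the terms behave as in
Fact~\ref{fact: acw}. In that case, $T(u,A)>2s$ if $A$ meets $N[u]$, and
$T(u,A)\le s$ if $A$ misses $N'[u]$.

Repeat this $O(\log n)$ times, and mark $(u,A)$ if $T(u,A)>2s$ in most
repetitions. W.h.p., all pairs $(u,A)$ with $A\cap N[u]\ne\emptyset$ are
marked, and at most $\vol(G'[U])$ pairs are marked. For each marked
pair, test $u$ against every vertex of $A$. This takes
$\tO(s\cdot\vol(G'[U]))$ time.

It remains to compute $T$. Let $\eta=c\,\epsilon^{1/3}/\log(1/\epsilon)$
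for a small absolute constant $c>0$. The degree of $Q$ is at most some
$\kappa=\Theta(\epsilon^{-1/3}\eta\log n)$, with $\kappa\le k$. The
number of multilinear monomials of degree at most $\kappa$ in $k$
variables is
\[\mu\le(ek/\kappa)^\kappa=n^{O(c\log(1/c))}.\]
For fixed $v$, each bit of $y(u,v)$ is a bit of $f_u$ or its complement.
Thus $Q(y(u,v))$ is a linear combination of the $\mu$ monomials in
$f_u$, whose coefficients can be found in $\mu^{O(1)}$ time. Choose $c$
so that $\eta\le1/10$, and so that both $\mu$ and this time are at most
$n^{0.1}$. After summing the coefficients within each group, $T$ is the
product of an $n\times\mu$ matrix and a $\mu\times\lceil n/s\rceil$
matrix. Split the first matrix into $s$ blocks of rows. Since
$\mu\le(n/s)^{0.172}$, Fact~\ref{fact: cop} gives the time
$\tO(s(n/s)^2)$.
\qed
\end{proof}

\section{Subquadratic $(2+\epsilon)$-approximation in high dimensional
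spaces}
The graph $G$ may have $\Omega(n^2)$ edges. We therefore apply
Lemma~\ref{lem: main} once before building any adjacency lists for
Theorem~\ref{theo: graph}. The runs are made in the implicit setting.
They start in $G'$, which makes the remaining part of $G'$ sparse, and
they finish in $G$, which can then be listed by Lemma~\ref{lem: list}.
Put
\[
\rho=n^{4\eta/5},\qquad p=n/\rho,\qquad\alpha=n^{2/3},\qquad
B=2t_0\alpha+1 .
\]
The parameters of Section 3 become $\sigma=\Lambda n$,
$t_0=\lceil\Lambda\rho\rceil$, $L=\tO(n)$ and $R=\tO(\rho)$. Since
$\rho\le n^{0.08}$, we have $t_0\le t_1$, $4\alpha\le p\le\Delta/2$ and
$\lceil8\Lambda B\rceil\le L$.

\proc{{\bf procedure} $HIGHDIMSTARS(G,G',\ell)$\par
{\em Input}: The graphs of Section 5, given by $f_1,\dots,f_n$ and
$\tau$, and an integer $\ell$.\par
{\em Output}: A solution for $(G',\ell)$, or FAIL.
\begin{enumerate}
\item For each of $L$ independent runs, find only the pivots of its
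prefix, by testing every drawn vertex against the earlier pivots. Then
sample $\lceil\Lambda\alpha\rceil$ vertices independently and uniformly.
Assign each sample $u$ to the first of these pivots $v$ with
$u\in N'[v]$, if there is one. Estimate $|K(v)|$ by $n$ times the
fraction of samples assigned to $v$.
\item Compute the stars of the prefix exactly for the first
$\lceil8\Lambda B\rceil$ runs, and for a run that maximizes the sum of
its $\ell$ largest estimates. If the $\ell$ largest stars of one of
these prefixes form a solution, return it.
\item Label a run low if at most $\ell$ of its estimates exceed
$p+\alpha$, and high otherwise. Complete each of the first $R$ low runs
as follows. Compute the stars of its first $t_1$ steps by direct
adjacency tests. List $G[U]$ by Lemma~\ref{lem: list} with
$s=\lfloor n^\eta\rfloor$, and finish the run on these lists. If a run
is successful, return its solution.
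\item Take the sets $J$ and $W$ of the first low run. If there is no
such run or $|J|>\ell$, return FAIL. List $G[W]$ by
Lemma~\ref{lem: list} with $s=\lfloor\sqrt\rho\rfloor$.
\item Apply Theorem~\ref{theo: graph} to $(G[W],\ell-|J|)$. If it yields
a solution, extend it as in Lemma~\ref{lem: clean} and return the
result. Otherwise, return FAIL.
\end{enumerate}}

\begin{lemma}\label{lem: highdim}
If $(G,\ell)$ is feasible, then with probability at least $1/2$ the
procedure returns a solution for $(G',\ell)$ within
$\tO(n^{2-\eta/5})$ time.
\end{lemma}
\begin{proof}
For the analysis, imagine that all $L$ runs are completed. Call a run
{\em good} if it is regular and each of its estimates errs by at most
$\alpha$. By Hoeffding's inequality, an estimate errs by more with
probability at most $2\exp(-2\Lambda\alpha^3/n^2)=2e^{-2\Lambda}$.
Hence, with probability $1-o(1)$, all runs are good and all calls of
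Lemma~\ref{lem: list} perform as stated.

Relabel the runs that are not good as high. By
Lemma~\ref{lem: regular}, a low run then has at most $\ell$ stars of size
greater than $p+2\alpha$, so $q\le3p/2$ and Lemma~\ref{lem: main}
applies. A good high run has more than $\ell$ stars of size greater than
$p$ in its prefix. Its $\ell$ largest stars are therefore in the prefix.

Suppose that (ii) holds. With probability $1-o(1)$, either a solution is
found by the end of Step 3, or the first low run is clean. In the latter
case, Step 5 succeeds w.h.p. by Lemma~\ref{lem: clean} and
Theorem~\ref{theo: graph}.

Suppose that (i) holds. Then $\E[Y_+;\text{good and high}]\ge1/4$. At
least half of this expectation comes from runs with $0<Y\le B$, or at
least half comes from runs with $Y>B$.

In the first case, a run is good, high and successful with probability
at least $1/(8B)$. W.h.p., one of the first $\lceil8\Lambda B\rceil$
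runs is such a run, and Step 2 returns a solution.

In the second case, a run is good and high and has $Y>B$ with
probability at least $1/(8(n+1))$. As $L\ge4\Lambda^2n$, w.h.p. such a
run occurs. By Lemma~\ref{lem: balance}(d), the $\ell$ largest stars of
its prefix cover at least $n-z+2t_0\alpha$ vertices. In every good run,
the sum of the $\ell$ largest estimates is within $t_0\alpha$ of the
total size of the $\ell$ largest stars of the prefix. Thus, in the run
that maximizes this sum, these stars cover at least $n-z$ vertices.
Again, Step 2 returns a solution.

We now bound the time, assuming that all runs are good. Step 1 takes
$\tO(L(t_0^2+t_0\alpha))=\tO(n^{5/3}\rho)$ time, and Step 2 takes
$\tO(Bnt_0)=\tO(n^{5/3}\rho^2)$ time. Both bounds are $O(n^{1.9})$.

In Step 3, the first $t_1$ steps of a run take $\tO(n^{3/2})$ time.
After them, $\vol(G'[U])\le n^{3/2}$ by regularity. The listing takes
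$\tO(n^{2-\eta}+n^{3/2+\eta})=\tO(n^{2-\eta})$ time, and w.h.p. the rest
of the run takes $\tO(n^{3/2})$ time. The $R$ runs together cost
$\tO(\rho n^{2-\eta})=\tO(n^{2-\eta/5})$.

Since $|J|\le t_0$, finding $W$ and extending the solution take
$\tO(n\rho)$ time. By Lemma~\ref{lem: regular},
$\vol(G'[W])=\tO(n^2/\rho)$. Hence Step 4 takes $\tO(n^2/\sqrt\rho)$
time, and Step 5 takes $\tO(n^{3/2}(n^2/\rho)^{1/4})=\tO(n^{2-\eta/5})$
time.
\qed
\end{proof}

\begin{theorem}\label{theo: high}
Fix $\epsilon\in(0,1/2)$. For $n$ points in the Euclidean space
$\mathbb{R}^d$ or the Hamming space $\{0,1\}^d$, and for any $\ell$ and
$z$, a $(1+\epsilon/2)D^*$-cover can be computed w.h.p. in time
\[
\tO\bigl(nd+n^{2-\Omega(\epsilon^{1/3}/\log(1/\epsilon))}\bigr).
\]
It is a $(2+\epsilon)$-approximation for both $\ell$-center clustering
and minimum-diameter $\ell$-clustering with $z$ outliers.
\end{theorem}
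\begin{proof}
Consider the Euclidean case. Sort the points and check whether the
$\ell$ most frequent ones account for at least $n-z$ input points. If
so, they give a $0$-cover. Otherwise, $D^*=\|x_i-x_j\|_2>0$ for some
$i,j$.

To test a value $D>0$, apply Lemma~\ref{lem: embed} and call
$HIGHDIMSTARS$ $O(\log n)$ times, stopping each call at the time bound
of Lemma~\ref{lem: highdim}. By the two lemmas, w.h.p. any solution
returned is a $(1+\epsilon)D$-cover, and one is returned if $D\ge D^*$.

To obtain candidates for $D$, take the inner products of the points
with a standard Gaussian vector $g$ and sort them. W.h.p.,
\[n^{-2}D^*\le|\langle g,x_i-x_j\rangle|\le nD^*.\]
In that case, some gap $\lambda$ between consecutive inner products
satisfies $n^{-3}D^*\le\lambda\le nD^*$. Take all numbers
$\lambda(1+\epsilon)^m$, where $\lambda$ is a positive gap and $m$ is an
integer with $|m|\le\lceil3\log_{1+\epsilon}n\rceil$. There are $\tO(n)$
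of them, and one lies in $[D^*,(1+\epsilon)D^*]$. A binary search as in
Theorem~\ref{theo: metric} yields w.h.p. a $(1+\epsilon)^2D^*$-cover in
time $\tO(nd+n^{2-\eta/5})$.

For the Hamming case we use, as in \cite{KLP25}, that $\ham$ is the
square of the Euclidean distance on $\{0,1\}^d$. The optimal Hamming
diameter is thus the square of the optimal Euclidean one. The same
clusters therefore form a $(1+\epsilon)^4D^*$-cover in the Hamming
metric. Finally, replace $\epsilon$ by $\epsilon/10$ and note that
$(1+\epsilon/10)^4\le1+\epsilon/2$.
\qed
\end{proof}

\section{Final remarks}
For $\ell=1$ and $z=n-2$, a $(1+\epsilon)D^*$-cover yields a
$(1+\epsilon)$-approximate closest pair. Any improvement of the exponent
in Theorem~\ref{theo: high} would therefore apply to that problem as
well. Conversely, Section 6 accesses the graphs only through adjacency
tests and Lemma~\ref{lem: list}. A listing algorithm with a larger
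$\eta\le1/10$ would improve the bound $n^{2-\eta/5}$ directly.

Our time bounds are stated in terms of $n$ and do not decrease when
$\ell$ and $z$ are small. We do not know whether the ratio $2$ can be
achieved in $\tO(n\ell+z^2)$ time in every metric space. We also leave
open whether Theorem~\ref{theo: metric} can be derandomized, and whether
it extends to points with large weights.

\end{document}
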